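# Sampling by Annealed Langevin Dynamics: The Step Complexity via a Poisson Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many steps the annealed Langevin sampler of Song and Ermon needs to reach total variation accuracy $\varepsilon$ in dimension $d$. The best general guarantee known to us scales like $d^3/\varepsilon^6$. First, we show that $\tilde O(d^2/\varepsilon^2)$ steps suffice for log-concave data, for data with Lipschitz denoisers and for arbitrary finite Gaussian mixtures. For any data with a second moment, $\tilde O(d^{5/2}/\varepsilon^2)$ steps suffice. No mixing assumption is made. Second, we construct a regular distribution on which every decreasing noise schedule needs $\Omega(d^2/\varepsilon^2)$ steps, under a mild bound on the step sizes. Thus, for regular data, the complexity is $d^2/\varepsilon^2$ up to logarithms, the square of what suffices for diffusion samplers. The analysis rests on the Poisson equation that links Fisher–Rao curves to the Wasserstein geometry.

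## 1 Introduction

We study the sampler with which score-based generative modelling began. Let $X\sim\mu_D$ be a random vector in $\mathbb R^d$ with $m_2=\mathbb E|X|^2<\infty$, and let $G$ be an independent standard Gaussian. Denote by $\rho_t$ the density of $X+\sqrt t\,G$ and by $s_t=\nabla\log\rho_t$ its score. Given noise levels $T\ge t_0\ge\dots\ge t_{N-1}\ge\delta>0$, step sizes $h_k>0$ and score estimates $\hat s_t$, *annealed Langevin dynamics* (Song & Ermon, 2019) iterates

$$X_{k+1}=X_k+h_k\hat s_{t_k}(X_k)+\sqrt{2h_k}\,\xi_k,\qquad X_0\sim\mathcal N(0,TI),\tag{1}$$

with independent standard Gaussians $\xi_k$. The law of $X_N$ should be close to $\rho_\delta$.

Unlike a reverse diffusion, (1) has no term that moves the particles when the noise level changes. The sampler lags behind its target, so it must anneal slowly, and discretization errors accumulate in the meantime. How many steps does it need? Existing upper bounds are much worse than those for diffusion models, but to our knowledge it was open whether the algorithm or its analysis is responsible.

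Our starting point is an idea of Chemseddine, Wald, Duong & Steidl (2025). A curve of Boltzmann densities is given by reweighting, that is, as a Fisher–Rao curve. A Poisson equation turns it into a Wasserstein curve with a gradient velocity field, and for Gaussian smoothing this field can be read off from the energy. We use the correspondence in both directions. Going forward, we write both errors of (1) as a single gradient field. Going backward, we convert that field into a reweighting, which is much smaller than its kinetic energy suggests.

**Contributions.**

1. We prove that a geometric schedule needs $\tilde O(\min\{L,\sqrt d\}\,d^2/\varepsilon^2)$ steps, where $L$ measures the width of the denoising posterior, see Theorem 3.
2. We show that $L=O(1)$ for log-concave data and that $L=O(\log(ek))$ for any mixture of $k$ Gaussians, see Proposition 2.
3. We give a distribution with $L=O(1)$ that requires $\Omega(d^2/\varepsilon^2)$ steps, even with exact scores and a schedule tuned to it, see Theorem 4.

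**Related Work.** The first analyses of (1) had constants exponential in the dimension (Block et al., 2020) or assumed a log-Sobolev inequality (Lee et al., 2022). Guo et al. (2025) replaced mixing assumptions by the Wasserstein action of the curve, using Girsanov's theorem. Cordero-Encinar et al. (2025) applied this method to Gaussian smoothing in its variance-preserving form. For $L_{\max}$-Lipschitz scores they reach Kullback–Leibler error $\varepsilon^2$ in $O(d(m_2\vee d)^2L_{\max}^2\varepsilon^{-6})$ steps. This is the closest earlier result. Recent papers treat preconditioned (Baldassari et al., 2026), guided (Nitanda et al., 2026) and underdamped (Nagler et al., 2026) variants. For a fixed strongly log-concave target, see Pedrotti & Whalley (2026).

Diffusion samplers need only $\tilde O(d/\varepsilon)$ steps (Li & Yan, 2025; Jain & Zhang, 2025). From Jain & Zhang we borrow the comparison with an exact flow step followed by noise, a construction also behind restart sampling (Xu et al., 2023). The bound of order $d^2$ on the mean squared acceleration of the flow is essentially theirs and builds on Benton et al. (2024). We include a short proof.

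For a fixed target, it is classical that the Euler scheme modifies the energy at first order (Leimkuhler & Matthews, 2013) and that Poisson equations control its bias (Mattingly et al., 2010). Our telescoping argument is related to the decomposition of Lyons & Zheng (1988). The lower bound combines a variant of the funnel of Neal (2003) with perturbed test functions (Papanicolaou et al., 1977).

## 2 Wasserstein Flows of Smoothed Densities

### 2.1 General Background

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. The norm of $L_p(\rho_t)$ is $\|\cdot\|_p$, with the Euclidean or Frobenius norm inside. Put $\ell_t=\log\rho_t$, $H_t=\nabla^2\ell_t$ and

$$\mathcal L\psi=\rho_t^{-1}\nabla\cdot(\rho_t\nabla\psi)=\Delta\psi+\langle s_t,\nabla\psi\rangle .$$

As a Fisher–Rao curve, $\rho_t$ has velocity $\partial_t\ell_t$. A field $\nabla\psi_t$ generates the same curve by transport if it solves the Poisson equation $-\mathcal L\psi_t=\partial_t\ell_t$. The heat equation reads

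$$\partial_t\ell_t=\tfrac12\mathcal L\ell_t,\tag{2}$$

so $\psi_t=-\ell_t/2$ is a solution.

Let $\varphi_{r\to t}$ be the flow of $-s_t/2$. It exists for all $r,t>0$, since $s$ is smooth and $|s_t(x)|\le(|x|+\sqrt{m_2})/t$. It pushes $\rho_r$ to $\rho_t$ (Ambrosio et al., 2008, Proposition 8.1.8). The derivative along the flow is $D=\partial_t-\frac12\langle s_t,\nabla\rangle$, and

$$\frac{d}{dt}\mathbb E_{\rho_t}[g_t]=\mathbb E_{\rho_t}[Dg_t].\tag{3}$$

The derivative of the score along the flow is again a gradient:

$$a_t:=Ds_t=\partial_ts_t-\tfrac12H_ts_t=\nabla B_t,\qquad B_t:=\partial_t\ell_t-\tfrac14|s_t|^2 .$$

### 2.2 Langevin Steps meet Fisher–Rao Curves

To pass exactly from $\rho_{t_k}$ to $\rho_{t_{k+1}}$, one can follow the flow down to the level $r_k=t_{k+1}-2h_k$ and then add noise of variance $2h_k$. By Taylor's formula,

$$\varphi_{t_k\to r_k}(x)=x+h_ks_{t_k}(x)+\frac{t_k-t_{k+1}}2s_{t_k}(x)-\frac12\int_{r_k}^{t_k}(t-r_k)\,a_t(\varphi_{t_k\to t}(x))\,dt.\tag{4}$$

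The sampler omits the last two terms. The first is its lag and points along $\nabla\ell$. The second is its discretization error and, to leading order, points along $\nabla B$. We will show that the first-order effect of such a gradient is controlled by its potential, however slowly the chain mixes. The remainders involve the following quantity.

**Definition 1.** Let $\mathbb E_x$ denote expectation given $X+\sqrt t\,G=x$. The *posterior width* is

$$L=1+\sup_{\delta/2\le t\le T}\|\omega_t\|_8^2,\qquad \omega_t(x)=\sup_{|v|=1}\big(\mathbb E_x|\langle v,G-\mathbb E_xG\rangle|^3\big)^{1/3}.$$

**Proposition 2.**

1. *For every $\mu_D$, we have $L\lesssim d$.*
2. *If $tH_t\preceq L_0I$ for $t\in[\delta/2,T]$ and some $L_0\ge0$, then $L\lesssim1+L_0$. This covers $(1+L_0)$-Lipschitz denoisers $x+ts_t(x)$, and log-concave data with $L_0=0$.*
3. *If $\mu_D$ is a mixture of $k$ Gaussians with arbitrary weights, means and possibly singular covariances, then $L\lesssim\log(ek)$.*

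The proof is in Appendix A.1.

## 3 Sampling by Annealed Langevin Dynamics

### 3.1 Geometric Schedules

As proposed by Song & Ermon, we take geometric noise levels and step sizes proportional to them. We make one step per level. Following Cordero-Encinar et al., we measure the score error by $\varepsilon_{\rm sc}^2=\sum_kh_k\|\hat s_{t_k}-s_{t_k}\|_2^2$.

**Theorem 3.** *Let $T\ge\max\{m_2,e\delta\}$, $\Lambda=\log(T/\delta)$, $M\ge\min\{L,\sqrt d\}$ and $0<\vartheta\le1/8$. Choose*

$$N=\Big\lceil\frac{Md^2\Lambda}{\vartheta^2}\Big\rceil,\qquad t_k=Te^{-k\Lambda/N},\qquad h_k=\frac{\vartheta}{Md}\,t_k .$$

*Then*

$$\mathrm{TV}(\rho_\delta,\mathrm{law}\,X_N)\lesssim\Lambda\vartheta+\varepsilon_{\rm sc}+\sqrt{m_2/T},\qquad \mathrm{KL}(\rho_\delta\,\|\,\mathrm{law}\,X_N)\lesssim\Lambda\vartheta+\varepsilon_{\rm sc}^2+m_2/T .$$

The proof is in Appendix A.2. For $T\ge m_2/\varepsilon^2$ and $\varepsilon_{\rm sc}\le\varepsilon$, total variation error $O(\varepsilon)$ takes $O(Md^2\Lambda^3/\varepsilon^2)$ steps. Kullback–Leibler error $O(\varepsilon^2)$ takes $O(Md^2\Lambda^3/\varepsilon^4)$ steps. The choice $M=\sqrt d$ works for all data.

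If $\mu_D$ has finite Fisher information $\mathcal I$, then $\mathrm{TV}(\mu_D,\rho_\delta)\le\sqrt{\delta\mathcal I}$. With $\delta=\varepsilon^2/\mathcal I$, the total variation bound then holds for the data distribution itself.

### 3.2 Arbitrary Schedules

The next result, proved in Appendix A.3, shows that tuning the schedule cannot improve either exponent.

**Theorem 4.** *There are absolute constants $c_0,C_0>0$ with the following property. For $d\ge C_0$ and $0<\varepsilon\le c_0$, there is a distribution $\mu_D$ on $\mathbb R^d$ with $m_2\le C_0d/\varepsilon$, and with $L\le C_0$ for all $\delta$ and $T$, on which (1) behaves as follows. Let $\hat s=s$, $0<\delta\le1$ and $T\ge C_0$, and take any deterministic schedule with*

$$T\ge t_0\ge\dots\ge t_{N-1}\ge\delta,\qquad 0<h_k\le(1+t_k)/2 .$$

*If $\mathrm{TV}(\rho_\delta,\mathrm{law}\,X_N)\le\varepsilon$, then $N\ge c_0d^2/\varepsilon^2$.*

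The bound on $h_k$ is within a factor of four of the stability limit for standard Gaussian data, and the schedule of Theorem 3 satisfies it.

*A heating issue.* The mechanism is the following. One coordinate has variance of order $d/\varepsilon$ and controls the variance of all the others. Lowering the noise level leaves those coordinates slightly too spread out, and so does every Euler step. Both effects push the slow coordinate in the same direction, so they cannot cancel. Forgetting the push from annealing takes time of order $d/\varepsilon$. Keeping the push from discretization small during that time requires steps of order $\varepsilon/d$.

**Corollary 5.** *For $d,\varepsilon,\delta$ as in Theorem 4, consider all data with $L\le C_0$ and $m_2\le C_0d/\varepsilon$. The least $N$ for which some schedule as in Theorem 4 is $\varepsilon$-accurate on this class satisfies*

$$\frac{d^2}{\varepsilon^2}\lesssim N\lesssim\frac{d^2}{\varepsilon^2}\log^3\frac d{\varepsilon\delta}.$$

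## 4 Conclusions

**Discussion.** On regular data, annealed Langevin dynamics has step complexity $d^2/\varepsilon^2$ up to logarithms. Diffusion samplers use the same scores and need $\tilde O(d/\varepsilon)$ steps. The gap between the two methods is therefore a property of the algorithms.

**Limitations and Outlook.** Without a bound on $L$, we only locate the exponent of $d$ between $2$ and $5/2$. The lower bound does not cover schedules that raise the noise level, depend on the state, or take larger steps. Finally, $\varepsilon_{\rm sc}^2$ weights the score error by Langevin time, which exceeds the time of a reverse diffusion by a factor of order $d/\vartheta$.

## A Appendix

### A.1 Prerequisites on the smoothed densities

Estimates at a fixed level reduce to $t=1$ by scaling. Put $Q=(|G|^2-d)/2$ and let $\mathrm{cum}$ denote joint cumulants under $\mathbb E_x$. Those of order two and three are central moments. Differentiation under the integral gives, at $t=1$,

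$$\begin{aligned}
&s=-\mathbb E_xG,\qquad H=\mathrm{cum}(G,G)-I,\qquad\nabla H=-\mathrm{cum}(G,G,G),\\
&\partial_t\ell=\mathbb E_xQ,\qquad\partial_t^2\ell=-2\mathbb E_xQ-d/2+\mathrm{cum}(Q,Q),\\
&\partial_ts=\mathbb E_xG-\mathrm{cum}(G,Q),\qquad\partial_tH=I-2\,\mathrm{cum}(G,G)+\mathrm{cum}(G,G,Q),\\
&\partial_t^2s=-2\mathbb E_xG+4\,\mathrm{cum}(G,Q)-\mathrm{cum}(G,Q,Q).
\end{aligned}\tag{5}$$

Every derivative of $\ell$ is a polynomial in posterior moments of $G$. It therefore lies in $L_p(\rho_t)$ for all $p<\infty$, locally uniformly in $t$. This justifies (3) and the integrations by parts below.

*Proof of Proposition 2.* Part 1 follows from $\omega_t^8\le2^8\mathbb E_x|G|^8$.

For part 2, the Hessian of $v\mapsto\log\mathbb E_xe^{\langle v,G\rangle}$ is $I+H(x-v)\preceq(1+L_0)I$. Hence the centered posterior is sub-Gaussian with variance proxy $1+L_0$.

For part 3, let $\pi_i$ be the weights. Let $\rho^i$, $s^i$ and $P_i\preceq I$ be the densities, scores and precision matrices of the smoothed components. Given $x$ and the label $i$, the vector $G$ is Gaussian with mean $-s^i(x)$ and covariance at most $I$. For two independent posterior labels $\mathsf i,\mathsf j$, we obtain $\omega^8\lesssim1+\mathbb E_x|s^{\mathsf i}-s^{\mathsf j}|^8$. The joint density of $(\mathsf i,\mathsf j,x)$ is $\pi_i\rho^i\pi_j\rho^j/\rho\le\sqrt{\pi_i\pi_j\rho^i\rho^j}$.

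Fix $i,j$. Put $P=(P_i+P_j)/2$ and $R=\frac12P^{-1/2}(P_i-P_j)P^{-1/2}$, so that $\|R\|_{\rm op}<1$. Let $v$ be the value of $s^i=-s^j$ at the mode of $\rho^i\rho^j$. Then

$$\int\sqrt{\rho^i\rho^j}=\det(I-R^2)^{1/4}e^{-\langle v,(P_i^{-1}+P_j^{-1})v\rangle/4}\le e^{-\|R\|_F^2/4-|v|^2/2}.$$

Under the normalized density $\sqrt{\rho^i\rho^j}$, we have $s^i-s^j=2v-2P^{1/2}R\xi$ with $\xi$ standard Gaussian. The mean of $e^{|s^i-s^j|^2/64}$ is thus at most $e^{|v|^2/8+\|R\|_F^2/4}$. Consequently $\mathbb Ee^{|s^{\mathsf i}-s^{\mathsf j}|^2/64}\le\sum_{i,j}\sqrt{\pi_i\pi_j}\le k$, which gives the claim. ∎

Since $L\lesssim d$, any $M\ge\min\{L,\sqrt d\}$ satisfies

$$\sqrt L\lesssim M,\qquad L\lesssim M\sqrt d.\tag{6}$$

Time integrals without limits are over $[\delta/2,T]$.

**Lemma A.1.** *For $t\in[\delta/2,T]$, we have $\|s\|_2^2\le d/t$, $\|B\|_1+\|D\ell\|_1\lesssim d/t$ and*

$$\|a\|_2+\|Hs\|_2\lesssim L\sqrt d\,t^{-3/2},\qquad\|Da\|_2+\|\mathcal La\|_2+\|Ha\|_2\lesssim L^{3/2}d\,t^{-5/2}.$$

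*Moreover, $\int t^2\|a\|_2^2\,dt\lesssim M^2d\Lambda$ and $\int t\|DB\|_1\,dt\lesssim Md\Lambda$.*

*Proof.* Let $t=1$. Put $\bar\omega=1+\omega$ and $m=\sqrt d+(\mathbb E_x[|G|^3+|Q|^3])^{1/3}$. Then $\bar\omega\le3m$ and $\|m\|_{16}\lesssim\sqrt d$. For operator norms of matrices and trilinear forms, (5) and Hölder's inequality give

$$|s|,|\partial_t\ell|\le m,\quad\|H\|_{\rm op}\le\bar\omega^2,\quad\|\nabla H\|_{\rm op}\le\bar\omega^3,\quad|\partial_t^2\ell|\lesssim m^2,$$
$$|\partial_ts|\lesssim\bar\omega m,\quad\|\partial_tH\|_{\rm op}\lesssim\bar\omega^2m,\quad|\partial_t^2s|\lesssim\bar\omega m^2 .$$

By the product rule, $|a|+|Hs|\lesssim\bar\omega^2m$ and $|Da|+|Ha|\lesssim\bar\omega^3m^2$.

Let $\square=D-\frac12\mathcal L$. Differentiating (2) yields $\square s=0$, $\square\partial_ts=H\partial_ts$ and $\square H=H^2$. With $(\nabla H:H)_i=\sum_{j,l}\partial_lH_{ij}H_{jl}$, it follows that

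$$\mathcal Ls=2a,\qquad\mathcal La=2Da-2Ha-\nabla H:H .\tag{7}$$

The nuclear norm of $H$ is at most $2m^2$, so $|\mathcal La|\lesssim\bar\omega^3m^2$. Hölder's inequality now gives all the bounds at fixed $t$.

These bounds imply $\int t^2\|a\|_2^2\,dt\lesssim L^2d\Lambda$. To obtain the alternative bound $d^2\Lambda$, note that $DH=\nabla a+\frac12H^2$. By (3), (7) and integration by parts,

$$\frac d{dt}\|s\|_2^2=-\|H\|_2^2,\qquad\frac d{dt}\|H\|_2^2=-4\|a\|_2^2+\mathbb E_{\rho_t}\operatorname{tr}H^3 .$$

The first identity gives $\int t\|H\|_2^2\,dt\lesssim d\Lambda$. With $\Sigma=\mathbb E_x|G|^2$, we have $tH\preceq\Sigma I$ and $t^2\|H\|_F^2\le\Sigma^2+d$. Hence $t^2\|H\|_2^2\lesssim d^2$. Distinguishing whether $\Sigma\le2d$, we also get

$$t^3\operatorname{tr}H^3\le2d\,t^2\|H\|_F^2+16|\Sigma-d|^3 .$$

The last term has mean $O(d^{3/2})$. Multiplying the second identity by $t^2$ and integrating gives $\int t^2\|a\|_2^2\,dt\lesssim d^2\Lambda$.

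Finally, $DB=\partial_t^2\ell-\frac12\langle s,\partial_ts+a\rangle$, so $t^2\|DB\|_1\lesssim\sqrt L\,d+\sqrt d\,t^{3/2}\|a\|_2$. The last claim follows from (6) and Cauchy–Schwarz. ∎

### A.2 Convergence for geometric schedules

*Proof of Theorem 3.* By convexity, $\mathrm{KL}(\rho_T\|\mathcal N(0,TI))\le m_2/(2T)$. By the chain rule and Pinsker's inequality, it suffices to treat $X_0\sim\rho_T$.

Put $\eta=\vartheta/(Md)$ and $\gamma=1-e^{-\Lambda/N}\asymp\vartheta^2/(Md^2)$. Then $\gamma\le\eta$ and $r_k=(1-\gamma-2\eta)t_k\ge t_k/2$. Each level lies in $O(\eta/\gamma)=O(d/\vartheta)$ of the intervals $I_k=[r_k,t_k]$.

**Step 1: the reference chain.** Let $Y_0\sim\rho_T$. Given $Y_k$, let $(W^k_t)_{t\in[r_k,t_{k+1}]}$ be a Brownian motion started at $\varphi_{t_k\to r_k}(Y_k)$, and let $Y_{k+1}$ be its endpoint. Then $W_t^k\sim\rho_t$ and $Y_k\sim\rho_{t_k}$. Define

$$b_k=\frac{Y_k+h_k\hat s_{t_k}(Y_k)-\varphi_{t_k\to r_k}(Y_k)}{2h_k}.$$

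The density $R$ of the law of $(X_k)_k$ with respect to that of $(Y_k)_k$ satisfies

$$\log R=\mathcal M-\sum_kh_k|b_k|^2,\qquad\mathcal M=\sum_k\langle b_k,Y_{k+1}-W^k_{r_k}\rangle .$$

Thus $\mathrm{KL}(\rho_\delta\|\mathrm{law}\,X_N)\le\mathcal K:=\sum_kh_k\mathbb E|b_k|^2$. For continuous $\phi:\mathbb R^d\to[0,1]$, the inequality $R-1\ge\log R$ gives

$$\mathbb E\phi(Y_N)-\mathbb E\phi(X_N)\le\mathcal K+|\mathbb E[\phi(Y_N)\mathcal M]|.\tag{8}$$

Here $\mathcal K$ appears without a square root.

**Step 2: the error is nearly a gradient.** Define

$$\psi_t=-\beta_1\big(\ell_t+\tfrac d2\log(2\pi T)\big)+\beta_2\,tB_t,\qquad\beta_1=\frac\gamma{4\eta}\asymp\frac\vartheta d,\qquad\beta_2=\frac{(\gamma+2\eta)^2}{8\eta}\asymp\frac\vartheta{Md},$$

and $V_t=\nabla\psi_t=-\beta_1s_t+\beta_2ta_t$. By Lemma A.1, (6) and (7),

$$\int\|V\|_2^2\,dt\lesssim\frac{\Lambda\vartheta^2}d,\qquad\|DV\|_2+\|\mathcal LV\|_2+\|HV\|_2+\beta_2t\|Da\|_2\lesssim\vartheta L\,t^{-3/2}.\tag{9}$$

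Since $\|\nabla V\|_2^2\le\|V\|_2\|\mathcal LV\|_2$, we also have $\int t\|\nabla V\|_2^2\,dt\lesssim\Lambda\vartheta^2L/\sqrt d$.

For $t\in I_k$, put $\psi_{k,t}=\psi_{t_k}\circ\varphi_{t\to t_k}$, so that $D\psi_{k,t}=0$. For $t\in[r_k,t_{k+1}]$, we compare $b_k$ with $\nabla\psi_{k,t}(W_t^k)$ in $L_2$ through four differences.

- By (4), $b_k-V_{t_k}(Y_k)$ has norm at most $\frac12\|\hat s_{t_k}-s_{t_k}\|_2+\beta_2t_k\int_{I_k}\|Da\|_2$.
- By integration along the flow, $V_{t_k}(Y_k)-V_{r_k}(W^k_{r_k})$ has norm at most $\int_{I_k}\|DV\|_2$.
- By Itô's formula, $V_{r_k}(W^k_{r_k})-V_t(W^k_t)$ has norm at most $(\int_{I_k}\|\nabla V\|_2^2)^{1/2}+\int_{I_k}\|DV+\frac12\mathcal LV\|_2$.
- Since $H_r\succeq-I/r$, the Jacobian $J_r$ of $\varphi_{t\to r}$ has operator norm at most $\sqrt{r/t}\le2$ for $r\in[t,t_k]$. The $r$-derivative of $J_r^\top V_r(\varphi_{t\to r})$ is $J_r^\top(DV-\frac12HV)(\varphi_{t\to r})$. Hence $\|V_t-\nabla\psi_{k,t}\|_2\le2\int_{I_k}\|DV-\frac12HV\|_2$.

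Square these bounds, integrate over $t$ and sum over $k$. Using $\eta^2/\gamma\asymp1/M$, (6) and (9), we obtain

$$\begin{aligned}\mathcal R^2&:=\sum_k\int_{r_k}^{t_{k+1}}\mathbb E\big[|b_k-V_t(W_t^k)|^2+|b_k-\nabla\psi_{k,t}(W_t^k)|^2\big]dt\\&\lesssim\varepsilon_{\rm sc}^2+\frac{\Lambda\vartheta^2L}{M\sqrt d}+N\eta^3\vartheta^2L^2\lesssim\varepsilon_{\rm sc}^2+\Lambda\vartheta^2 .\end{aligned}$$

In particular, $\mathcal K\lesssim\mathcal R^2+\frac d\vartheta\int\|V\|_2^2\,dt\lesssim\varepsilon_{\rm sc}^2+\Lambda\vartheta$. This proves the Kullback–Leibler bound.

**Step 3: from the gradient back to its potential.** Let $\phi_k(x)=\mathbb E[\phi(Y_N)\mid Y_k=x]$ and $\phi_{k,t}=\phi_{k+1}*\mathcal N(0,(t_{k+1}-t)I)$. Then $\phi_k=\phi_{k,r_k}\circ\varphi_{t_k\to r_k}$. For $t<t_{k+1}$, the function $\phi_{k,t}$ has bounded derivatives and satisfies $D\phi_{k,t}=-\frac12\mathcal L\phi_{k,t}$. By (3),

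$$\frac d{dt}\|\phi_{k,t}\|_2^2=\|\nabla\phi_{k,t}\|_2^2,\qquad\frac d{dt}\mathbb E_{\rho_t}[\phi_{k,t}\psi_{k,t}]=\tfrac12\mathbb E_{\rho_t}\langle\nabla\phi_{k,t},\nabla\psi_{k,t}\rangle .\tag{10}$$

The first identity telescopes to $\sum_k\int_{r_k}^{t_{k+1}}\|\nabla\phi_{k,t}\|_2^2\,dt\le1$. Gaussian integration by parts and the martingale property of $\nabla\phi_{k,t}(W^k_t)$ give

$$\mathbb E[\phi(Y_N)\mathcal M]=\sum_k\int_{r_k}^{t_{k+1}}\mathbb E\langle b_k,\nabla\phi_{k,t}(W_t^k)\rangle\,dt .$$

By Cauchy–Schwarz, replacing $b_k$ by $\nabla\psi_{k,t}(W_t^k)$ changes this sum by at most $\mathcal R$. By (10), the new sum is

$$2\sum_k\Big(\mathbb E_{\rho_{t_{k+1}}}[\phi_{k+1}\psi_{k,t_{k+1}}]-\mathbb E_{\rho_{t_k}}[\phi_k\psi_{t_k}]\Big).$$

Integration along the flow shows $\|\psi_{k,t_{k+1}}-\psi_{t_{k+1}}\|_1\le\int_{t_{k+1}}^{t_k}\|D\psi\|_1$ and $\|\psi_\delta\|_1\le\|\psi_T\|_1+\int\|D\psi\|_1$. After telescoping, the sum is therefore at most $4\|\psi_T\|_1+4\int\|D\psi\|_1$ in absolute value.

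Lemma A.1 gives $\int\|D\psi\|_1\lesssim\Lambda\vartheta$. By Jensen's inequality,

$$0\le-\ell_T(x)-\tfrac d2\log(2\pi T)\le\mathbb E|x-X|^2/(2T),$$

so $T\ge m_2$ implies $\|\psi_T\|_1\lesssim\vartheta$. We may assume $\varepsilon_{\rm sc}\le1$. Taking the supremum over $\phi$ in (8) completes the proof. ∎

### A.3 A heating issue with every schedule

We now prove Theorem 4, with notation local to this section. Let $\lambda>0$ be a sufficiently small absolute constant. **Implicit constants do not depend on $\lambda$.** Put $n=d-1$ and assume $n\ge\lambda^{-4}$, $T\ge\lambda^{-1}$ and $\varepsilon\le\lambda^{3/2}$. Define

$$\kappa=\varepsilon\lambda^{-3/2}\le1,\quad\beta=\sqrt\lambda\,\kappa,\quad w^2=\frac n{4\kappa},\quad t_*=\lambda w^2,\quad g(z)=1+\lambda\big(\tfrac\pi2+\arctan z\big).$$

Let $\mu_D$ be the law of $(wZ,\sqrt{g(Z)}\,Z')$, where $Z\in\mathbb R$ and $Z'\in\mathbb R^n$ are independent standard Gaussians. Then $m_2\le w^2+2n$. We use repeatedly that $1\le g\le2$, $g'(z)=\lambda/(1+z^2)$ and $|g^{(1+i)}(z)|\lesssim g'(z)(1+|z|)^{-i}$ for $i=1,2$.

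**Calculating the score.** Write a point as $x=(wz,y)$ and put

$$u=|y|^2/n,\qquad c_t=t+g,\qquad\sigma^2=\frac t{w^2+t},\qquad\theta=1-\sigma^2 .$$

The posterior density of $Z$ is proportional to that of $\mathcal N(\theta z,\sigma^2)$ times a likelihood with logarithmic derivative $\frac n2f$, where $f=\frac{g'}{c_t}(\frac u{c_t}-1)$. Let $F=\mathbb E_xf(Z)$ and $b=\mathbb E_x[1/c_t(Z)]$. Integration by parts gives

$$\mathbb E_xZ=\theta z+\tfrac12n\sigma^2F,\qquad\text{where }\tfrac12n\sigma^2\le2\kappa t .\tag{11}$$

The score is $(w(\mathbb E_xZ-z)/t,\,-by)$. One step of (1) therefore reads

$$z^+=(1-\nu)z+j+\tau\xi,\qquad y^+=(1-hb)y+\sqrt{2h}\,\xi',$$

where $\xi,\xi'$ are independent standard Gaussians and

$$\nu=\theta h/w^2\le\tfrac12,\qquad j=2\kappa h\theta F,\qquad\tau=\sqrt{2h}/w .$$

At the current state we abbreviate

$$c=c_t(z),\qquad\alpha=g'(z),\qquad e=u-c,\qquad p=e/c,\qquad\varrho=ub-1 .$$

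If $p\le48/\beta$, then $\lambda\kappa(1+|p|)\lesssim\sqrt\lambda$, and hence $n\sigma^2(|f|+|f'|)\lesssim\sqrt\lambda$. The negative log-posterior then has second derivative at least $1/(2\sigma^2)$. Its absolute central moments of order at least one are consequently bounded by those of $\mathcal N(0,2\sigma^2)$ (Brascamp & Lieb, 1976, Theorem 5.1).

This shows $L\lesssim1$. Indeed, given $x$ and $Z$, the first coordinate of $G$ is $w(z-Z)/\sqrt t$. The others are Gaussian with mean $\sqrt t\,y/c_t(Z)$ and covariance at most $I$. For $u\le8(1+t)$, we get

$$\omega_t(x)\lesssim1+w\sigma/\sqrt t+\sqrt t\,|y|\,\sigma/c^2\lesssim1 .$$

The remaining points have $\rho_t$-measure at most $e^{-n/2}$. By Cauchy–Schwarz, they contribute $O(d^4e^{-n/4})$ to $\|\omega_t\|_8^8$.

**Lemma A.2.** *Let $t\le t_*$. If $p\le48/\beta$, then*

$$|\varrho-p|\lesssim\lambda(|p|+\sigma^2),\qquad\Big|\theta F-\frac\alpha c\varrho\Big|\lesssim\frac\alpha c\big(\lambda\kappa p^2+\sigma^2(|p|+\lambda)\big).\tag{12}$$

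*If $p>48/\beta$, then $F\ge4\alpha/(c\beta)$.*

*Proof.* In the first case, put $\Delta=\sigma^2+\kappa c|F|\lesssim\sqrt\lambda$. By (11), $|\mathbb E_xZ-z|\lesssim\Delta(1+|z|)$. Expand around $\mathbb E_xZ$, using the moment bounds and $g'(r+v)\le2g'(r)(1+v^2)$. This gives

$$\Big|\mathbb E_x\frac{g'}{c_t}-\frac\alpha c\Big|\lesssim\frac{\alpha\Delta}c,\qquad\Big|b-\frac1c\Big|\lesssim\frac{\lambda\Delta}{c^2},\qquad\Big|\mathrm{Cov}_x\Big(\frac{g'}{c_t},\frac1{c_t}\Big)\Big|\lesssim\frac{\alpha\lambda\sigma^2}{c^3}.$$

Since $F=\varrho\,\mathbb E_x[g'/c_t]+u\,\mathrm{Cov}_x(g'/c_t,1/c_t)$, we obtain

$$|\varrho-p|\lesssim\lambda(1+|p|)\Delta,\qquad\Big|F-\frac\alpha c\varrho\Big|\lesssim\frac\alpha c\big(\Delta|\varrho|+\lambda\sigma^2(1+|p|)\big).$$

Thus $\Delta\lesssim\sigma^2+\lambda\kappa|\varrho|\lesssim\sigma^2+\lambda\kappa|p|+\lambda^{3/2}\Delta$. Absorb the last term and substitute the resulting bound on $\Delta$. Together with $\theta=1-\sigma^2$, this proves (12).

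In the second case, $f\ge g'p/(2c)>0$, so the posterior stochastically dominates $\mathcal N(\theta z,\sigma^2)$. Suppose that $F<4\alpha/(c\beta)$. A monotone coupling and (11) give $\mathbb E_x|Z-\theta z|\le\sigma+2\kappa cF\le9\sqrt\lambda$. With probability at least $1/2$, we then have $|Z-\theta z|\le1$ and hence $g'(Z)\ge\alpha/3$. This yields $F\ge\alpha p/(12c)>4\alpha/(c\beta)$, a contradiction. ∎

**Constructing a slow variable.** The fluctuations of $j$ are much larger than its systematic part, so we remove them by a change of variable. Let $\Theta$ be the Huber function with $\Theta(0)=0$ and $\Theta'(r)=\max\{-1,\min\{1,\beta r\}\}$. Put $\chi(r)=r-\Theta(r)$. This function is concave, is constant for $r\ge1/\beta$, and satisfies

$$0\le\chi'\le2,\qquad|\chi''|\le\beta\ \text{a.e.},\qquad\chi\le\frac1{2\beta},\qquad|\Theta'|\le2\beta|\chi| .$$

Define

$$A=\frac{g'}{c_t+\kappa g'^2},\qquad K(z,u)=A(z)\,\chi(u-c_t(z)),\qquad J_t(z,u)=z+\kappa K(z,u).$$

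Since $e\ge-c$, we have $\kappa\lambda|\chi(e)|/c\lesssim\sqrt\lambda$. Hence $|J_t-z|+|\partial_zJ_t-1|\lesssim\sqrt\lambda$ everywhere, and $J_t$ is nondecreasing in both $z$ and $u$.

Lowering the noise level increases $J_t$. Indeed, with $\tilde c=c+\kappa\alpha^2$, we have $-\partial_tJ_t=\kappa A(\tilde c\chi'(e)+\chi(e))/\tilde c$. By concavity, $\tilde c\chi'(e)+\chi(e)\ge u\chi'(e)\ge0$. For $u\ge1/2$, the left side is at least $1/4$, because $\chi'(e)\ge1/2$ or $\chi(e)\ge3/8$. Therefore

$$-\partial_tJ_t(z,u)\gtrsim\kappa\alpha\,\mathbf 1\{t\le2,\ u\ge\tfrac12\}.\tag{13}$$

The next lemma shows that Euler steps push in the same direction.

**Lemma A.3.** *Let $t\le t_*$ and $h\le(1+t)/2$. Let $\phi$ be smooth and bounded with $|\phi''|\le\phi'$, and put $P=(1-\nu)J_t(z,u)+\tau\xi$. There are absolute constants $c_1,C_1>0$ such that, from every state,*

$$\mathbb E\phi(J_t(z^+,u^+))\ge\mathbb E\phi(P)+\kappa\alpha\,\mathbb E[\phi'(P)]\Big(c_1h^2\mathbf 1\{t\le2,\ u\ge\tfrac12\}-C_1\sqrt\lambda\,\nu\Big).$$

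*Proof.* If $p>48/\beta$, replace $u$ by $c(1+1/\beta)$ and keep $b$. Recompute $\varrho$ and replace $\theta F$ by $\alpha\varrho/c$. Since $bc=1+O(\lambda)$, Lemma A.2 shows that this decreases $z^+$. It also decreases the noncentral chi-square variable $u^+$ stochastically, and it leaves $J_t(z,u)$ unchanged. By monotonicity, we may thus assume that $p\le48/\beta$ and that (12) holds.

*Step 1: the error terms.* Put $q=h/c\le1/2$. As $c\le2\lambda w^2$, we have $q\sigma^2\le\tau^2\lesssim\lambda$ and $\nu\asymp\tau^2$. Let $e^+=u^+-c$ and $e_1=e-2h\varrho$. Then

$$\bar e:=\mathbb Ee^+=e_1+h^2b^2u,\qquad\operatorname{Var}e^+\lesssim c^2q(1+|p|)/n .$$

Define

$$\Gamma=\frac{\chi(\bar e)-\chi(e_1)}c\ge0,\qquad\mathcal G=\Gamma+\frac{q\,\Theta(e)}c,\qquad\mathcal E=\sqrt\lambda\,(\mathcal G+\tau^2).$$

The gain of the step will be $\mathcal G$, and all errors will be $O(\mathcal E)$. We first claim that

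$$\lambda\kappa\Gamma^2+\lambda\kappa qp^2+\tau^2|p|\lesssim\mathcal E.\tag{14}$$

For the first term, use $\Gamma\lesssim1+|p|\lesssim1/\beta$. For the second, use $\Theta(e)\ge\frac12|e|\min\{\beta|e|,1\}$, which gives $\beta p^2\lesssim\Theta(e)/c$. The third is clear if $|p|\le\sqrt\lambda$. Otherwise $\min\{\beta|e|,1\}\ge\min\{\lambda\kappa c,1\}\gtrsim c/(\lambda w^2)$, so $\tau^2|p|\lesssim\lambda\mathcal G$.

Next put $U=(\chi(e^+)-\chi(e))/c$ and $S=|\chi(e^+)|/c$. Then

$$|U|\le4q|\varrho|+\Gamma+2|e^+-\bar e|/c,\qquad S\le2|p|+|U| .$$

From (12), (14), $\kappa/n=1/(4w^2)$ and $n^{-1/2}\le\lambda$, we obtain

$$\lambda\kappa\,\mathbb EU^2+\lambda\kappa q\,\mathbb ES^2+\tau^2(\mathbb ES+\lambda)\lesssim\mathcal E.\tag{15}$$

Also, (12) gives $|j|\lesssim\kappa\alpha q(|p|+\sigma^2)\lesssim\sqrt\lambda$. With (14), (15) and Cauchy–Schwarz,

$$j=2\kappa\alpha q\varrho+O(\kappa\alpha\mathcal E),\qquad j^2\lesssim\kappa\alpha q\,\mathcal E,\qquad|j|\,\mathbb ES\lesssim\mathcal E.\tag{16}$$

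*Step 2: expansion in $z$.* Consider

$$R=J_t(z^+,u^+)-P=j+\kappa K(z^+,u^+)-(1-\nu)\kappa K(z,u).$$

We have $|R|\lesssim\sqrt\lambda$. Differentiating $K$ and using $|\Theta'|\le2\beta|\chi|$ gives

$$\partial_zK(z,u^+)=-A\alpha+O\Big(\frac{\alpha S}{1+|z|}\Big),\qquad|\partial_z^2K(r,u^+)|\lesssim\frac{g'(r)(S+\lambda)}{1+r^2}\quad\text{for a.e. }r,$$

where $A=A(z)$ and $A\alpha\lesssim\lambda\alpha/(1+|z|)$. For $r$ between $z$ and $z^+$, we have $1+|z|\lesssim(1+|r|)(1+|\xi|)$. Taylor's formula therefore yields

$$R=R_0+\kappa\tau\xi\,\partial_zK(z,u^+)+O\big(\kappa\alpha Y(1+|\xi|)^6\big),$$

with

$$R_0=(1-\kappa A\alpha)j+\kappa AcU,\qquad Y=S|j|+(S+\lambda)(j^2+\tau^2)+\tau^2|p| .$$

Both $R_0$ and $Y$ are independent of $\xi$. We have $\mathbb EY\lesssim\mathcal E$ by (14)–(16), and $\kappa\alpha(S+Y)\lesssim1$. In particular,

$$R^2\lesssim j^2+\kappa\alpha\,\lambda\kappa U^2+\kappa\alpha Y(1+|\xi|)^{12}.$$

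The assumption $|\phi''|\le\phi'$ implies $\phi(P+R)\ge\phi(P)+\phi'(P)(R-R^2)$. It also implies $|\mathbb E[\phi'(P)\xi]|\le\tau\mathbb E\phi'(P)$ and $\mathbb E[\phi'(P)(1+|\xi|)^{12}]\lesssim\mathbb E\phi'(P)$. Altogether,

$$\mathbb E\phi(P+R)\ge\mathbb E\phi(P)+\mathbb E[\phi'(P)]\big(\mathbb ER_0-O(\kappa\alpha\mathcal E)\big).\tag{17}$$

*Step 3: the main term.* The function $A$ was chosen so that $(1-\kappa A\alpha)\alpha/c=A$. Moreover, $\mathbb E\chi(e^+)\ge\chi(\bar e)-\frac\beta2\operatorname{Var}e^+\ge\chi(\bar e)-O(c\,\mathcal E)$. By (16),

$$\mathbb ER_0\ge\kappa A\big(c\Gamma+\Theta(e)-\Theta(e_1)\big)-O(\kappa\alpha\mathcal E).$$

By (12), $e_1=(1-2q(1+O(\lambda)))e+O(\lambda h\sigma^2)$. The coefficient of $e$ has modulus at most $1-q$. Since $\Theta$ is even, convex and $1$-Lipschitz, $\Theta(e_1)\le(1-q)\Theta(e)+O(c\,\mathcal E)$.

As $Ac\ge\alpha/2$ and $\lambda$ is small, the last factor in (17) is at least $\kappa\alpha(\mathcal G/4-C_1\sqrt\lambda\,\nu)$.

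Finally, let $t\le2$ and $u\ge1/2$, so that $c\le4$, $b\ge1/4$ and $h\le3/2$. If $\bar e\le1/(2\beta)$, then $\Gamma\ge h^2b^2u/(2c)\gtrsim h^2$. Otherwise $e\ge\bar e-2h\ge1/(4\beta)$, and $q\Theta(e)/c\gtrsim h\gtrsim h^2$. In both cases $\mathcal G\gtrsim h^2$. ∎

*Proof of Theorem 4.* Suppose the error is at most $\varepsilon$, and set $t_{-1}=T$ and $t_N=\delta$.

**Step 1: the radius is not too small.** For $0\le k\le N$,

$$|y_k|^2\ \text{ stochastically dominates }\ \max\{t_{k-1},1\}\,|Z'|^2.\tag{18}$$

This holds for $k=0$. Suppose $|y|^2$ dominates $v|Z'|^2$ with $v\le1+t$. Since $b\le1/(1+t)$, the variable $|y^+|^2$ dominates $v^+|Z'|^2$, where $v^+=(1-\frac h{1+t})^2v+2h\ge v$. Induction gives (18).

**Step 2: comparison with the uncoupled chain.** Define two families of test functions by

$$\phi_N^\pm(r)=\frac1{1+e^{-(r\pm1)}},\qquad\phi_k^\pm(r)=\mathbb E\,\phi_{k+1}^\pm\big((1-\nu_k)r+\tau_k\xi\big).$$

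For either sign, $|\phi_k''|\le\phi_k'\le\Omega_k:=\prod_{i=k}^{N-1}(1-\nu_i)$, and $\sum_k\Omega_{k+1}\nu_k\le1$.

Let $k_0\ge0$ be the first index with $t_{k_0}\le t_*$. Put $\zeta_k=z_k$ for $k<k_0$ and $\zeta_k=J_{t_k}(z_k,u_k)$ for $k\ge k_0$. Consider the numbers

$$E_{-1}=\mathbb E\phi_0(z_0),\qquad E_k=\mathbb E\phi_k(\zeta_k)\quad(0\le k\le N),\qquad E_{N+1}=\mathbb E_{\rho_\delta}\phi_N(z).$$

Each increment of this sequence is at least a nonnegative gain, supplied by (13) and Lemma A.3, minus a loss. The losses are of four kinds.

- For $k<k_0$, we have $F\ge-\lambda(t_k+2-u_k)_+/t_k^2$. By (18), $\mathbb E(t_k+2-u_k)_+\le2+t_k\sqrt{2/n}\lesssim\lambda^2t_k$. Since $t_k>\lambda w^2$, the loss is $O(\kappa\lambda^2\Omega_{k+1}\nu_k)$.
- At $k_0$, first replace $z$ by $J_{\bar t}$ with $\bar t=\min\{T,t_*\}$, and then lower the level to $t_{k_0}$. We have $J_{\bar t}\ge z-2\kappa\lambda(\bar t+2-u)_+/\bar t$. By (18) and $\bar t\ge1/\lambda$, the loss is $O(\kappa\lambda^2)$.
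- For $k_0\le k<N$, Lemma A.3 gives a loss of $O(\kappa\lambda^{3/2}\Omega_{k+1}\nu_k)$.
- At the end, replacing the law of $X_N$ by $\rho_\delta$ costs at most $\varepsilon$. Replacing $J_\delta$ by $z$ then costs at most $2\kappa\lambda\,\mathbb E_{\rho_\delta}|e|\lesssim\kappa\lambda(n^{-1/2}+\lambda/w)$.

The losses sum to $O(\varepsilon)$, because $\varepsilon=\kappa\lambda^{3/2}$.

Now $\phi_k^+(r)+\phi_k^-(-r)=1$, and $z$ has a symmetric law both initially and under $\rho_\delta$. Hence

$$E_{-1}^++E_{-1}^-=1=E_{N+1}^++E_{N+1}^- .$$

It follows that *the gains sum to $O(\varepsilon)$*. It also follows that $E_k^\pm\le E_{N+1}^\pm+O(\varepsilon)$ and $E_k^++E_k^-\ge1-O(\varepsilon)$. Thus $E_k^\pm=E_{N+1}^\pm+O(\varepsilon)$, and $E_k^+-E_k^-\gtrsim1$ for all $k$.

**Step 3: the gains in the final window.** Let $k_1\in\{0,\dots,N\}$ be the least index with $t_{k_1}\le2$ and $\sum_{k_1\le k<N}h_k\le w^2$. For $k\ge k_1$, we have $\phi_k(r)=\mathbb E\phi_N(\Omega_kr+v_k\xi)$ with $\Omega_k\ge e^{-2}$ and $v_k^2\le2$.

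Uniformly in such $k$, the difference $\phi_k^+-\phi_k^-$ vanishes at infinity, and $\phi_k'$ is bounded below on compact sets. Combine this with $E_k^+-E_k^-\gtrsim1$, with $|\zeta_k-z_k|\le1$, and with the bound $\mathbb P(u_k<1/2)\le8/n$ from (18). For an absolute constant $C$, we obtain

$$\mathbb P\big(|z_k|\le C,\ u_k\ge\tfrac12\big)\gtrsim1 .$$

On this event, $g'(z_k)\gtrsim\lambda$. By (13) and Lemma A.3, the total gain is at least an absolute constant times

$$\kappa\lambda\Big(\min\{t_{k_1-1},2\}-\delta+\sum_{k_1\le k<N}h_k^2\Big).$$

By Step 2, the expression in parentheses is $O(\sqrt\lambda)$. Fix $\lambda$ so small that it is less than $1$.

Since $\delta\le1$, this forces $t_{k_1-1}<2$. In particular, $k_1\ge1$ and $h_{k_1-1}\le3/2$. Minimality of $k_1$ then gives $\sum_{k_1\le k<N}h_k\ge w^2/2$, while $\sum_{k_1\le k<N}h_k^2\le1$. By Cauchy–Schwarz,

$$N\ge\frac{w^4}4=\frac{\lambda^3(d-1)^2}{64\,\varepsilon^2}.\qquad∎$$
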